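# The Local Operators that Preserve Shattering Extremality

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A set-system shatters at least as many sets as it has members [Paj85]. The systems that meet this bound are called *Shattering extremal* (SE). They are the lopsided sets of Lawrence [Law83], the extremal sets of Bollobás and Radcliffe [BR95], and the ample sets of Bandelt, Chepoi, Dress and Koolen [BCDK06].

Much of their theory rests on a short list of operators that preserve SE: complementing, restricting a coordinate, taking the union or the intersection of its two restrictions, and down-shifting. The last one is also a standard tool for bounding the size of a system by its VC dimension [Alo83, Fra83]. Recent accounts [BCDK26, CM26] work with the same list.

Moran [Mor12, Section 7] observed that all these operators are *local*: each of them cuts the cube into parallel subcubes and applies one fixed rule inside every subcube. We ask the converse question:

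> Which local operators preserve SE?

Earlier works verify preservation for one operator at a time, and we know of none that asks for all of them. This paper gives a complete answer.

### 1.1 Our results

We classify the local operators that preserve SE (Theorem 4.1). Every output bit of such an operator is a constant, or reports whether a given restriction of the input shatters a given set, or is the negation of such a report. On SE systems the operator is determined by the images of the empty cube, the full cube and the half-cubes. Whether it preserves SE can be checked on *pairs* of these images. In particular, shattering, which is used to define SE, can be recovered from the class of SE systems alone.

The main tool concerns unions and intersections, which usually destroy SE. Call two systems *compatible* if they are the two halves of an SE system. We show that pairwise compatibility forces the whole lattice generated by a family to be SE (Theorem 3.2). This gives a general criterion that covers both examples of closed classes at the end of [Mor12].

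We use the classification to prove a statement that does not mention SE. We determine all local operators on a fixed set of coordinates that never decrease the size and never increase the VC dimension (Theorem 5.1). Up to a symmetry of the cube, such an operator only outputs vertices that down-shifting a fixed set of coordinates would output in some order. In this sense down-shifting is the only local compression available for proving Sauer's lemma.

We also show that no finite list of SE-preserving local operators generates all SE systems, or even all maximum systems (Theorem 6.1).

Finally, we turn to Moran's weaker property $k$-SE and find all the one-bit operators that map $k$-SE systems to $j$-SE systems (Theorem 7.1).

## 2 Local operators and tests

### 2.1 Basic definitions

All sets are finite. An **$X$-system** is a function $f:\{0,1\}^X\to\{0,1\}$, identified with its set of ones. Thus $\le,\vee,\wedge,\neg$ denote inclusion, union, intersection and complement. The size of $f$ is $|f|$ and its density is $\mu(f)=|f|/2^{|X|}$. A **symmetry** permutes coordinates and flips some of them.

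The system $f$ **shatters** $T\subseteq X$ if every pattern on $T$ extends to a member of $f$. It **strongly shatters** $T$ if it contains a cube whose free coordinates are $T$. These sets form the families $\operatorname{str}(f)$ and $\operatorname{sstr}(f)$, and $f$ is **SE** if the two families are equal. The largest size of a shattered set is $\operatorname{vc}(f)$, with $\operatorname{vc}(0)=-1$. On two coordinates, the only systems that are not SE are the two parities.

**Definition 2.1 (Words).** The **letters** are $0,1,\exists,\forall$. For $x\in X$, let $f[x{=}0]$ and $f[x{=}1]$ be the two restrictions of $f$, and put
$$f[x{=}\exists]=f[x{=}0]\vee f[x{=}1],\qquad f[x{=}\forall]=f[x{=}0]\wedge f[x{=}1].$$
These four operators **eliminate** $x$. A **word** on $Z\subseteq X$ assigns a letter to each coordinate of $Z$. It is applied by eliminating these coordinates one at a time.

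The **down-shift** $\operatorname{dn}_x f$ is the $X$-system whose restrictions at $x=0$ and $x=1$ are $f[x{=}\exists]$ and $f[x{=}\forall]$, respectively. We rely on the following known facts.

**Theorem 2.2** ([BR95, BCDK06]; see [Mor12, Sections 2–5]).

1. (Sandwich theorem.) $|\operatorname{sstr}(f)|\le|f|\le|\operatorname{str}(f)|$. Equality on either side is equivalent to $f$ being SE.
2. Complements, symmetries, eliminations and down-shifts preserve SE.
3. A system is SE if and only if the result of applying any word to it is independent of the order of elimination.

For an SE system $f$ we may therefore write $f[z]$ for the result of applying a word $z$. By item 3, adding a coordinate on which $f$ does not depend has no effect on SE. We do so without comment.

Order the letters by $\forall<0<\exists$ and $\forall<1<\exists$, and order words coordinatewise. (This is the truth order of Belnap's four-valued logic [Bel77].) Then $f[z]$ is increasing in $z$: change one letter at a time, and eliminate its coordinate last.

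### 2.2 Local operators

**Definition 2.3 (Local operator).** A **local operator of type $Y\to W$** is a map $\alpha$ from $Y$-systems to $W$-systems. For every $X$ disjoint from $Y\cup W$, it acts on $(X\cup Y)$-systems $F$ fiber by fiber:
$$(\alpha F)[u]=\alpha(F[u])\qquad\text{for } u\in\{0,1\}^X.$$
It **preserves SE** if $\alpha F$ is SE for every such $X$ and every SE system $F$.

The operators of [Mor12] have $W\subseteq Y$; we also allow new coordinates. An operator with $W=\emptyset$ is called a **property**. The **bits** of $\alpha$ are the properties $\alpha_w(f)=(\alpha f)(w)$, for $w\in\{0,1\}^W$.

The fibers of an SE system are SE. Hence only the values of $\alpha$ on SE systems affect whether it preserves SE. We write $\alpha\equiv\beta$ if two operators agree on all SE systems.

### 2.3 Tests

**Definition 2.4 (Test).** A **test** on SE $Y$-systems is a constant, a **positive test** $f\mapsto f[z]$, or a **negative test** $f\mapsto\neg f[z]$, where $z$ is a word on $Y$.

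A positive test restricts $f$ according to the letters $0,1$ and asks whether the result shatters $z^{-1}(\forall)$.

The **basic** $Y$-systems are the constants $0,1$ and the literals $y,\bar y$ for $y\in Y$. The map $a\mapsto(y[y{=}a],\,\bar y[y{=}a])$ is an order isomorphism from the letters to $\{0,1\}^2$:
$$\forall\mapsto(0,0),\qquad 0\mapsto(0,1),\qquad 1\mapsto(1,0),\qquad \exists\mapsto(1,1).\tag{1}$$

**Lemma 2.5.** A test is determined by its values on the basic systems. An assignment $c$ of bits to the basic systems comes from a test if and only if $c$ is constant or $c(0)\ne c(1)$.

*Proof.* The values on $0$ and $1$ tell whether a test is constant, positive or negative. In the last two cases, (1) is a bijection between words and assignments to the literals. ∎

## 3 Unions and intersections of SE systems

**Definition 3.1 (Compatibility).** For $X$-systems $f,g$, let $\langle f,g\rangle$ be the system with one new coordinate whose restrictions at $0$ and $1$ are $f$ and $g$. We call $f,g$ **compatible**, and write $f\sim g$, if $\langle f,g\rangle$ is SE.

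Compatible systems are SE, and $f\sim f$ just says that $f$ is SE. Single compatible pairs occur as the ample expansions of [CKP20]. Our interest is in whole families.

**Theorem 3.2.** Let $f_1,\dots,f_m$ be pairwise compatible SE systems. Then the systems $M(f_1,\dots,f_m)$, where $M$ ranges over the increasing Boolean functions, are SE and pairwise compatible. Moreover, for every word $z$,
$$M(f_1,\dots,f_m)[z]=M(f_1[z],\dots,f_m[z]).$$

It would not be enough to assume that pairwise unions and intersections are SE. Three disjoint edges of the hexagon $\{0,1\}^3-\{000,111\}$ satisfy that assumption, and their union is not SE.

### 3.1 Conflicts

A **conflict** between SE $X$-systems $f,g$ at a coordinate $x$ is a word $z$ on $X-\{x\}$ with $\{f[z],g[z]\}=\{x,\bar x\}$.

**Lemma 3.3.** Let $f_1,\dots,f_m$ be SE systems, no two of which have a conflict, and let $M$ be increasing. Then every sequence $\sigma$ of eliminations satisfies $\sigma M(f_1,\dots,f_m)=M(\sigma f_1,\dots,\sigma f_m)$.

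*Proof.* The systems $f_i[x{=}a]$ are again SE and have no conflicts, so it suffices to treat one elimination. Restrictions are immediate.

Consider an edge in direction $x$. No two of the $f_i$ restrict to opposite literals on it. Hence its ends can be named $u,v$ so that $f_i(u)\le f_i(v)$ for all $i$. The same inequality holds for $M(f_1,\dots,f_m)$. So for all these systems, $\forall$ returns the value at $u$ and $\exists$ returns the value at $v$. ∎

**Lemma 3.4.** Two SE systems are compatible if and only if they have no conflict.

*Proof.* If $z$ is a conflict, then applying $z$ to $\langle f,g\rangle$ gives a parity. So $\langle f,g\rangle$ is not SE.

Suppose there is no conflict, and apply a word to $\langle f,g\rangle$ in any order. Let $z$ be its part on $X$. If the new coordinate is not eliminated, the result is $\langle f[z],g[z]\rangle$. Otherwise, the eliminations that precede it act on $f$ and $g$ separately. Its own elimination combines the two results by an increasing function $M$ that depends only on its letter. By Lemma 3.3, the final result is $M(f[z],g[z])$. The order is irrelevant in both cases, so $\langle f,g\rangle$ is SE. ∎

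*Proof of Theorem 3.2.* Lemmas 3.3 and 3.4 give the displayed identity for every order of elimination. Hence $M(f_1,\dots,f_m)$ is SE.

Let $z$ be a word on $X-\{x\}$. The systems $f_i[z]$ are all increasing in $x$ or all decreasing in $x$, and their increasing combinations inherit this. So no two combinations have a conflict. ∎

The following facts are immediate from Lemma 3.4, and we use them freely.

- SE systems with $f\le g$ are compatible.
- SE systems that depend on disjoint sets of coordinates are compatible.
- If $f\sim g$, then $f[z]\sim g[z]$ for every word $z$.
- Two basic systems are compatible unless they are opposite literals.

### 3.2 A simultaneous Sandwich theorem

For an SE system $f$, let $f^*$ be the system of characteristic vectors of $\operatorname{str}(f)$. It is decreasing and $|f^*|=|f|$. Also $f^*(v)=f[z]$, where $z$ has $\forall$ on the ones of $v$ and $\exists$ on its zeros.

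**Theorem 3.5.** For SE systems $f_1,\dots,f_m$, the following are equivalent:

1. They are pairwise compatible.
2. A single bijection of the vertex set of the cube carries $f_i$ to $f_i^*$ for all $i$.
3. $|f_i\wedge f_j|=|f_i^*\wedge f_j^*|$ for all $i,j$.

*Proof.* $1\Rightarrow2$. By Theorem 3.2, $\bigwedge_{i\in I}f_i$ is SE and $(\bigwedge_{i\in I}f_i)^*=\bigwedge_{i\in I}f_i^*$ for every $I$. So corresponding intersections have equal sizes. By inclusion–exclusion, so do corresponding cells of the two Venn diagrams.

$2\Rightarrow3$ is clear.

$3\Rightarrow1$. Put $f=f_i$ and $g=f_j$. Then
$$|f\wedge g|\le|\operatorname{str}(f\wedge g)|\le|\operatorname{str}f\cap\operatorname{str}g|=|f\wedge g|.$$
Thus $f\wedge g$ is SE and strongly shatters every set in $\operatorname{str}f\cap\operatorname{str}g$. The system $\langle f,g\rangle$ strongly shatters each of these sets with the new coordinate added. It also strongly shatters each set in $\operatorname{str}f\cup\operatorname{str}g$. These are $|f|+|g|$ sets in total, so $\langle f,g\rangle$ is SE. ∎

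For example, let $f_v$ consist of the orientations of a graph in which $v$ is reachable from a fixed root. These systems satisfy item 3 by [Mor12, Section 9.2]. Item 2 then recovers McDiarmid's theorem [McD81] that the reachable set in a uniformly random orientation is distributed as the root's component in a uniformly random subgraph.

**Lemma 3.6.** If $f\sim g$ and both depend on a coordinate $x$, then $\mu(f\wedge g)>\mu(f)\mu(g)$.

*Proof.* Put $a_i=\mu(f^*[x{=}i])$ and $b_i=\mu(g^*[x{=}i])$. We have $f^*[x{=}0]=f[x{=}\exists]^*$ and $f^*[x{=}1]=f[x{=}\forall]^*$. Since $f$ depends on $x$, this gives $a_0>a_1$. Likewise $b_0>b_1$.

Two decreasing systems are nonnegatively correlated [Har60, Kle66]. Apply this to both restrictions and use Theorem 3.5:
$$\mu(f\wedge g)=\mu(f^*\wedge g^*)\ge\frac{a_0b_0+a_1b_1}{2}=\mu(f)\mu(g)+\frac{(a_0-a_1)(b_0-b_1)}{4}.\qquad∎$$

## 4 A characterization of the local operators that preserve SE

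We now state the main theorem. Its two directions occupy the two subsections.

**Theorem 4.1.** A local operator $\alpha$ preserves SE if and only if it satisfies both of the following:

- **(A)** Every bit of $\alpha$ agrees with a test on SE systems.
- **(B)** $\alpha g\sim\alpha h$ for all basic systems $g,h$, possibly equal, that are not opposite literals.

Together with Lemma 2.5, this lists the SE-preserving operators of type $Y\to W$. Choose a $W$-system $A_g$ for each of the $2|Y|+2$ basic systems $g$, subject to
$$A_0\wedge A_1\le A_g\le A_0\vee A_1,\qquad A_g\sim A_h\ \text{ unless $g,h$ are opposite literals}.$$
Each choice extends to an SE-preserving operator with $\alpha g=A_g$, which is unique up to $\equiv$. Every SE-preserving operator arises in this way.

**Example 4.2.** Let $Y=\{y\}$, $A_0=0$ and $A_1=1$. Then $p=A_y$ and $q=A_{\bar y}$ may be *any* two SE systems on $W$. Writing $F_i=F[y{=}i]$, the operator is
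$$\alpha F=(F_1\wedge p)\vee(F_0\wedge q)\vee(F_0\wedge F_1).$$
Constant $p,q$ give the four eliminations, and $p=q=\bar y$ gives $\operatorname{dn}_y$. The choice $q=\neg p$ substitutes the system $p$ for the coordinate $y$.

### 4.1 Admissible operators preserve SE

Call $\alpha$ **admissible** if it satisfies (A) and (B).

**Lemma 4.3.** Let $\varphi,\varphi'$ be the bits of an admissible operator at two adjacent vertices. Then one of the following holds:

1. $\varphi\le\varphi'$ on all SE systems, or $\varphi'\le\varphi$ on all SE systems.
2. Both are positive or both are negative, and their words differ in exactly one coordinate, where the letters are $0$ and $1$.

*Proof.* Condition (B) and Lemma 3.4 give the following:

$(*)$ If $g,h$ are basic, $\varphi g<\varphi'g$ and $\varphi h>\varphi'h$, then $g,h$ are opposite literals.

If either test is constant, case 1 holds. If one is positive and the other is negative, then $\{g,h\}=\{0,1\}$ violates $(*)$. So assume that they have the same sign, with words $z,z'$.

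If the words are comparable, case 1 holds. Otherwise, (1) provides literals $g,h$ that satisfy the hypothesis of $(*)$. Hence $\{g,h\}=\{y,\bar y\}$ for some $y$, and the letters at $y$ are $0$ and $1$. If a literal of another coordinate distinguished $\varphi$ from $\varphi'$, it would violate $(*)$ together with $g$ or with $h$. So $z$ and $z'$ agree outside $y$. ∎

**Lemma 4.4.** An admissible operator of type $Y\to W$ maps SE $Y$-systems to SE $W$-systems.

*Proof.* We first check that $f\mapsto(\alpha f)[x{=}a]$ is admissible for every $x\in W$ and every letter $a$. Condition (B) holds because eliminations preserve compatibility. Each new bit is an old bit, or the join or meet of two adjacent old bits. In case 1 of Lemma 4.3, the join and meet are the two tests themselves. In case 2, they are the tests obtained by writing $\exists$ or $\forall$ at the exceptional coordinate. So (A) holds too.

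Now fix a word $z$ on $W$, and apply it to $\alpha f$ in some order. By the previous paragraph, the result is a test as a function of $f$. Its value on a basic system $g$ does not depend on the order, since $\alpha g$ is SE. By Lemma 2.5, the test itself does not depend on the order. Shattering and strong shattering of a set are two orders of one word, so $\alpha f$ is SE. ∎

**Lemma 4.5.** Let $\alpha$ be admissible of type $Y\to W$, and let $x$ be a new coordinate. Then $\alpha$ is admissible as an operator of type $Y\cup\{x\}\to W\cup\{x\}$.

*Proof.* The new bits are $F\mapsto\alpha_w(F[x{=}i])$, and these are tests.

An old basic system $g$ is still mapped to $A_g=\alpha g$, which does not depend on $x$. The literals $x$ and $\bar x$ are mapped to $\langle A_0,A_1\rangle$ and $\langle A_1,A_0\rangle$, which are SE by (B).

Suppose that one of these two systems has a conflict with $A_g$. The conflict is not at $x$, because $A_g$ does not depend on $x$. Eliminating $x$ first, we get a conflict between $A_g$ and one of $A_0$, $A_1$, $A_0\vee A_1$, $A_0\wedge A_1$. This contradicts Theorem 3.2 for the family $A_0,A_1,A_g$. ∎

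Add the coordinates of $X$ one at a time by Lemma 4.5, and then apply Lemma 4.4. This shows that admissible operators preserve SE.

### 4.2 A characterization of Shattering

For $Y$-systems $f,g,h$, let $\square(f,g,h)$ be the system with two new coordinates $s,t$ whose fibers are $f$ over $00$, $g$ over $01$ and $10$, and $h$ over $11$.

**Lemma 4.6.**

1. If $f\le g\le h$ are SE, then $\square(f,g,h)$ is SE.
2. If $f\sim g$, then $\square(f,f\vee g,g)$ and $\square(f,f\wedge g,g)$ are SE.

*Proof.* The first system equals $f\vee((s\vee t)\wedge g)\vee(s\wedge t\wedge h)$, and $f,g,h,s,t$ are pairwise compatible.

For item 2, apply the admissible operator of Example 4.2 to the new coordinate of $\langle f,g\rangle$. Take $(p,q)=(s\vee t,\ \bar s\vee\bar t)$ for the first system and $(p,q)=(s\wedge t,\ \bar s\wedge\bar t)$ for the second. ∎

**Theorem 4.7.** Let $\varphi$ be a property of $Y$-systems such that $\varphi F$ is SE for every SE system $F$ on $Y\cup\{s,t\}$. Then $\varphi$ agrees with a test on SE systems.

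*Proof.* Parities are not SE. Therefore:

$(\dagger)$ If $\square(f,g,h)$ is SE and $\varphi f=\varphi h$, then $\varphi g=\varphi f$.

If $\varphi0=\varphi1$, then $\square(0,f,1)$ shows that $\varphi$ is constant on SE systems. Otherwise, negate $\varphi$ if necessary so that $\varphi0=0$ and $\varphi1=1$. For SE systems $f\le g$, the system $\square(0,f,g)$ shows that $\varphi f\le\varphi g$.

We claim that
$$f\sim g\ \Longrightarrow\ \varphi(f\vee g)=\varphi f\vee\varphi g\ \text{ and }\ \varphi(f\wedge g)=\varphi f\wedge\varphi g.\tag{2}$$
If $\varphi f=\varphi g$, this follows from $(\dagger)$ and Lemma 4.6. If $\varphi f\ne\varphi g$, it follows from the monotonicity just proved.

Let $\psi$ be the positive test that agrees with $\varphi$ on the basic systems. By Theorem 3.2, $\psi$ also satisfies (2). We prove that $\varphi f=\psi f$ for every SE system $f$, by induction on the number of coordinates on which $f$ depends.

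Constants are basic. So let $f$ depend on $y$, and regard $f_i=f[y{=}i]$ as $Y$-systems. Put
$$f'=f_0\wedge(f_1\vee\bar y),\qquad f''=f_1\wedge(f_0\vee y).$$
Then $f=f'\vee f''$. Up to the names of coordinates, $\langle f',f''\rangle$ is $\square(f_0,f_0\wedge f_1,f_1)$. Since $f_0\sim f_1$, Lemma 4.6 gives $f'\sim f''$. Each of the triples $f_0,f_1,\bar y$ and $f_0,f_1,y$ is pairwise compatible. Hence Theorem 3.2 and (2) give
$$\varphi f=\bigl(\varphi f_0\wedge(\varphi f_1\vee\varphi\bar y)\bigr)\vee\bigl(\varphi f_1\wedge(\varphi f_0\vee\varphi y)\bigr).$$
The same formula holds for $\psi$, and the induction hypothesis applies to $f_0$ and $f_1$. ∎

The decomposition of $f$ used here is the Shannon expansion with its consensus term, familiar from hazard-free circuits [Huf57].

We can now finish the proof of Theorem 4.1. Let $\alpha$ preserve SE. Each bit $\alpha_w$ preserves SE, because $\alpha_wF$ is a restriction of $\alpha F$. So Theorem 4.7 gives (A). Condition (B) follows from $\alpha\langle g,h\rangle=\langle\alpha g,\alpha h\rangle$. ∎

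## 5 A characterization of Down-Shifting

For $D\subseteq Y$, define a local operator $\operatorname{sh}_D$ of type $Y\to Y$ as follows. Put $(\operatorname{sh}_Df)(v)=1$ if the restriction of $f$ to the $D$-cube through $v$ shatters $\{y\in D:v(y)=1\}$.

By [Mor12, Section 6], $\operatorname{sh}_Df$ is the union, over all orderings of $D$, of the systems obtained by down-shifting $f$ on $D$ in that order. If $f$ is SE, all orderings give the same system. Thus $\operatorname{sh}_D$ preserves SE and the size of SE systems.

**Theorem 5.1.** Let $\alpha$ be a local operator of type $Y\to Y$ with $|\alpha f|\ge|f|$ for all $f$. The following are equivalent:

1. $\operatorname{vc}(\alpha F)\le\operatorname{vc}(F)$ for every system $F$ whose coordinates include $Y$.
2. There are a set $D\subseteq Y$ and a symmetry $\gamma$ such that $\alpha f\le\gamma(\operatorname{sh}_Df)$ for every $Y$-system $f$.

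When these hold, $\alpha\equiv\gamma\circ\operatorname{sh}_D$.

We first treat operators that are known to preserve SE, and then show that item 1 forces this.

### 5.1 Operators that preserve SE and size

**Lemma 5.2.** Let $\alpha$, of type $Y\to Y$, preserve SE and the size of SE systems. Then $\alpha\equiv\gamma\circ\operatorname{sh}_D$ for some $D$ and some symmetry $\gamma$.

*Proof.* We have $\alpha0=0$ and $\alpha1=1$, so all bits are positive tests. Let $g,h$ be literals of different coordinates. By Theorem 3.2, $\alpha(g\wedge h)=\alpha g\wedge\alpha h$. So the compatible systems $\alpha g,\alpha h$ have density $1/2$, and their intersection has density $1/4$. By Lemma 3.6, there is no coordinate on which both depend.

Let $E_y$ be the set of coordinates on which $\alpha y$ or $\alpha\bar y$ depends. These are $|Y|$ disjoint nonempty subsets of $Y$, so each is a singleton. Thus $\alpha y$ and $\alpha\bar y$ are literals of one coordinate, and different $y$ give different coordinates.

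Let $D=\{y:\alpha y=\alpha\bar y\}$, and let $\gamma$ be the symmetry that takes each $\bar y$ to $\alpha\bar y$. The operators $\alpha$ and $\gamma\circ\operatorname{sh}_D$ preserve SE and agree on the basic systems. By Theorem 4.1 and Lemma 2.5, they agree on all SE systems. ∎

### 5.2 Operators that do not increase the VC dimension

Let $\alpha$ satisfy the hypothesis and item 1 of Theorem 5.1, and let $n=|Y|$. Then $\alpha0=0$ and $\alpha1=1$. Define
$$\beta f=\bigvee_{g\le f}\alpha g.$$

**Lemma 5.3.** There is a bijection $\pi$ of the subsets of $Y$ such that, for every $Y$-system $f$, if $\beta f$ shatters $U$ then $f$ shatters $\pi(U)$.

*Proof.* Fix $U$, and let $f_1,\dots,f_m$ be all the systems $f$ for which $\beta f$ shatters $U$. We show that they shatter a common set of size $|U|$.

Choose a large set $T$ of new coordinates, with $|T|>n+1$, and a coloring $c:\{0,1\}^T\to\{1,\dots,m\}$ in which every color class contains a Hamming ball of radius $n$. Let $R$ contain a further new coordinate $r(u,g)$ for each $u\in\{0,1\}^T$ and each $g\le f_{c(u)}$. Write $e_r$ for the unit vectors of $\{0,1\}^R$.

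Define $F$ on $T\cup R\cup Y$ by giving it the fiber $g$ over $(u,e_{r(u,g)})$ and empty fibers elsewhere. After $R$ is projected away, the fiber of $F$ over $u$ is $f_{c(u)}$, and that of $\alpha F$ is $\beta f_{c(u)}$. So $\alpha F$ shatters $T\cup U$. By item 1, $F$ shatters a set $P$ of size $|T|+|U|$.

At most $2^n$ members of $F$ have a one at a given coordinate of $R$. Since $|P|>n+1$, the set $P$ avoids $R$. Write $P=T'\cup V$ with $T'\subseteq T$ and $V\subseteq Y$. Then $|V|\ge|U|$ and $|T-T'|\le n$. Every $u$ that agrees on $T'$ with the center of the ball of color $i$ therefore has color $i$. Hence $f_i$ shatters $V$ for every $i$. Let $\pi(U)$ be any subset of $V$ of size $|U|$.

It remains to show that $\pi$ is onto. Given $V\subseteq Y$, let $f$ consist of the characteristic vectors of $V$ and of all sets of smaller size. Let $N$ be the number of these smaller sets. The system $f$ shatters exactly these $N+1$ sets, and $\pi$ preserves cardinality. So
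$$N+1=|f|\le|\beta f|\le|\operatorname{str}(\beta f)|\le N+|\pi^{-1}(\{V\})|.\qquad∎$$

**Lemma 5.4.** The operator $\alpha$ preserves SE and the size of SE systems. Moreover, $\beta f=\alpha f$ for every SE $Y$-system $f$.

*Proof.* Let $F$ be an $(X\cup Y)$-system, and suppose that $\alpha F$ shatters $T\cup U$, where $T\subseteq X$ and $U\subseteq Y$. For a pattern $u$ on $T$, let $f_u$ be the union of the fibers of $F$ over all extensions of $u$ to $X$. The union of the corresponding fibers of $\alpha F$ shatters $U$ and is contained in $\beta f_u$. So every $f_u$ shatters $\pi(U)$, which means that $F$ shatters $T\cup\pi(U)$.

As $\pi$ is injective, $|\operatorname{str}(\alpha F)|\le|\operatorname{str}(F)|$. If $F$ is SE, then
$$|F|\le|\alpha F|\le|\operatorname{str}(\alpha F)|\le|\operatorname{str}(F)|=|F|.$$
This proves the first claim. The second follows from $\alpha f\le\beta f$ and
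$$|\beta f|\le|\operatorname{str}(\beta f)|\le|\operatorname{str}(f)|=|f|\le|\alpha f|.\qquad∎$$

*Proof of Theorem 5.1.* $1\Rightarrow2$. Lemmas 5.2 and 5.4 give $\alpha\equiv\gamma\circ\operatorname{sh}_D$. Let $f$ be any system, and suppose that $(\operatorname{sh}_Df)(v)=0$. Then $f$ misses a cube $C$ obtained by fixing the coordinates outside $D$ as in $v$, and fixing $\{y\in D:v(y)=1\}$ to some pattern.

The complement $g$ of $C$ is SE, contains $f$, and satisfies $(\operatorname{sh}_Dg)(v)=0$. Since
$$\alpha f\le\beta g=\alpha g=\gamma(\operatorname{sh}_Dg),$$
the system $\gamma^{-1}\alpha f$ vanishes at $v$.

$2\Rightarrow1$. Suppose that $\operatorname{sh}_DF$ shatters $T\cup U$, where $U\subseteq D$ and $T\cap D=\emptyset$. Every pattern on $T$ extends to a member $v$ of $\operatorname{sh}_DF$ that equals $1$ on $U$. The restriction of $F$ to the $D$-cube through $v$ then shatters $U$. So $F$ shatters $T\cup U$, and $\operatorname{vc}(\alpha F)\le\operatorname{vc}(\operatorname{sh}_DF)\le\operatorname{vc}(F)$. ∎

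*Remark.* The duality of [Mor12], which exchanges shattering with strong shattering, fails for this theorem. Replace $f$ by the first $|f|$ vertices in the binary order. This operator preserves size. It never decreases the largest dimension of a cube contained in $F$, because all fibers of size at least $2^d$ receive the same $d$-cube. However, it sends all literals to one literal. So for $|Y|\ge2$ it is not equivalent to any $\gamma\circ\operatorname{sh}_D$.

## 6 SE systems that cannot be built locally

Known constructions of SE systems use steps with side conditions on the current system. Examples are the building process in VC dimension two [MR14] and ample amalgams [CM26]. We show that unconditional local steps of bounded size cannot produce all SE systems.

The **width** of an operator of type $Y\to W$ is $|W|$; the size of $Y$ is not restricted. A **minor** of an SE system $F$ is a system $F[z]$. A **copy** of a system is obtained by renaming and flipping coordinates, and possibly complementing. A **maximum** system is one that meets Sauer's lemma with equality, and every such system is SE.

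**Theorem 6.1.** For every $r\ge1$ there are maximum systems $M$, with arbitrarily many coordinates, that have the following property. If $M$ is obtained from an SE system $F$ by a sequence of SE-preserving local operators of width at most $r$, then a copy of $M$ is already a minor of $F$.

In particular, finitely many operators and finitely many initial systems never suffice.

Call a nonconstant system **$r$-rigid** if, after any restriction of fewer than $r$ coordinates, it is neither increasing nor decreasing in any remaining coordinate. Copies of an $r$-rigid system are $r$-rigid. The theorem follows from the next two lemmas by induction on the length of the sequence.

**Lemma 6.2.** Let $F$ be SE, and let $\alpha$ be an SE-preserving operator of width at most $r$. If an $r$-rigid system $M$ is a minor of $\alpha F$, then a copy of $M$ is a minor of $F$.

*Proof.* Compose $\alpha$ with the eliminations that produce $M$. This can enlarge $Y$ but does not increase the width. So we may assume that $M=\alpha F$. If $W=\emptyset$, then $\alpha$ is a nonconstant test and we are done.

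Otherwise, rigidity implies that any two adjacent bits are incomparable on the fibers of $F$. So case 2 of Lemma 4.3 holds on every edge of $\{0,1\}^W$. Hence all bits have the same sign, and their words have the same quantifiers in the same places. Let $F'$ be the result of applying these quantifiers to $F$, and let $Y'$ be the remaining part of $Y$. Up to complementing,
$$M(u,w)=F'(u,\zeta(w)),$$
where $\zeta:\{0,1\}^W\to\{0,1\}^{Y'}$ maps edges to edges.

Suppose that two opposite corners of a square have the same image $v$. The other two corners are mapped to neighbors of $v$. The cube that fixes $Y'$ to $v$ is an SE $Y$-system, and its image under $\alpha$ restricts to a parity on this square. This is impossible.

So $\zeta$ maps squares onto squares. Consequently it maps parallel edges to parallel edges, and different directions to different directions. Thus $\zeta$ is an isomorphism onto a subcube, and $M$ is a copy of a restriction of $F'$. ∎

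**Lemma 6.3.** For every $r$ and all sufficiently large $d$, there is an $r$-rigid maximum system on $d(d+1)$ coordinates.

*Proof.* Fix affinely independent points $v_0,\dots,v_d\in\mathbb R^d$. For each $i$, take $d$ affine functions that vanish at $v_i$. Let their values at the other points $v_j$ be independent standard Gaussians. This gives $N=d(d+1)$ oriented hyperplanes. Almost surely, the $d$ hyperplanes through each $v_i$ have independent normals.

Fix $r$ of the hyperplanes and an open side of each. At least $d+1-r$ of the points $v_j$ lie on none of them. Each of these points lies on all the chosen sides with probability $2^{-r}$, independently. For large $d$,
$$(2N)^r(1-2^{-r})^{d+1-r}<1.$$
So there is an arrangement in which every such intersection of $r$ sides contains a point where $d$ other hyperplanes with independent normals meet. This condition survives small perturbations, so we may assume general position. The sign vectors of the cells then form a maximum system $M$ ([GW94]; see also [Mor12, Section 8]).

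Prescribe signs for $r$ hyperplanes, and let $h$ be the affine function of one of them. Let $v$ be a point as above, and let $h_1,\dots,h_d$ be the functions that vanish at $v$. Write
$$h=h(v)+\sum_jc_jh_j,$$
and choose signs $\varepsilon_j$ with $\varepsilon_jc_jh(v)\ge0$. On the cone where all $\varepsilon_jh_j>0$, the function $h$ has the sign of $h(v)$.

A generic point of this cone near $v$ lies in a cell with all $r$ prescribed signs. Flipping the sign of $h$ in the sign vector of this cell gives a vector outside $M$. This holds for both prescribed signs of $h$, with the other $r-1$ signs unchanged. So $M$ is $r$-rigid. ∎

## 7 The weaker form of Shattering Extremality

### 7.1 Properties and $k$-SE

Following [Mor12], a system is **$k$-SE** if its restrictions to all cubes of dimension at most $k$ are SE. Couceiro, Marichal and Waldhauser [CMW11] study the same condition under the name of $k$-permutable lattice derivatives. A test with at most $k$ quantifiers is well defined on $k$-SE systems, because it reads only one cube of dimension at most $k$.

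**Theorem 7.1.** Let $2\le j\le k$. A property $\varphi$ maps all $k$-SE systems to $j$-SE systems if and only if it agrees on $k$-SE systems with a test that has at most $k-j$ quantifiers.

*Proof.* For such a test, each cube of $\varphi F$ of dimension at most $j$ is computed from a cube of $F$ of dimension at most $k$. So the condition is sufficient.

Conversely, Theorem 4.7 shows that $\varphi$ agrees with a test $\psi$ on SE systems. If $f\le g\le h$ are $k$-SE, then $\square(f,g,h)$ is $k$-SE, by Lemma 4.6 applied to each small cube. Since $j\ge2$, we obtain
$$f\le g\le h\ \text{ are $k$-SE and }\ \varphi f=\varphi h\quad\Longrightarrow\quad\varphi g=\varphi f.\tag{3}$$
If $\psi$ is constant, apply (3) with $f=0$ and $h=1$. Otherwise we may assume that $\psi$ is positive. Let its word $z$ have $m$ quantifiers, of which $c$ are $\forall$.

Suppose that $m>k-j$. Put $N=m+j$, and let $G$ consist of the binary strings of length $N$ with at most $c$ changes between consecutive positions. Fixing one position leaves $\sum_{i\le c}\binom{N-1}{i}$ strings. They shatter no $c+1$ positions, since the pattern that alternates along these positions and the fixed one is missing. By the Sandwich theorem, every such restriction is SE. As $N>k$, the system $G$ is $k$-SE.

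Identify the last $m$ positions with the quantified coordinates of $z$, and let $G$ ignore the rest of $Y$. The fibers over the first $j$ positions are SE. So $\varphi G$ can be computed by eliminating positions from right to left. Each $\exists$ keeps the allowed number of changes, and each $\forall$ lowers it by one. The result is $\{0^j,1^j\}$, which is not SE. This contradiction gives $m\le k-j$.

Finally, let $g$ be $k$-SE, and let $C$ be the cube fixed by the letters $0,1$ of $z$. The restriction of $g$ to $C$ is SE. By Theorem 3.2, so are $g\wedge C$ and $g\vee\neg C$. The property $\varphi$ has the value $g[z]$ on both. By (3), $\varphi g=g[z]$. ∎

### 7.2 Some questions

The case $j=k$ shows that, on $k$-SE inputs, a local operator that preserves $k$-SE can only copy input bits, negate them, or output constants.

**Question 7.2.** Which operators with several output bits map $k$-SE systems to $j$-SE systems?

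**Question 7.3.** Is there an analogue of Theorem 4.1 for the ample subsets of arbitrary Cartesian products defined in [CM26]?
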